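# Exploring with Abstract Options: A Tight Law for Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep hierarchies of options are meant to help an agent find sparse rewards, and the hierarchical option-critic architecture [1] can train them at any depth. It has not been known whether depth does anything for exploration that a larger set of options cannot. In this work we determine how long an $N$ level hierarchy, chosen before seeing the environment, needs to find its first reward. We consider all Markov decision processes with $n$ states and $A$ actions in which the goal can be reached, and an attempt abandoned, in polynomial time. For every fixed $N\ge2$, with any number of options and with random restarts allowed, the optimal worst-case time is $A^{n/(N-1)+o(n)}$. Two levels therefore have the same exponent as a flat policy, three levels take the square root, and every further level gives another exponential gain. The upper bound holds for stochastic transitions and uses no intrinsic reward, visit counts or given subgoals. Its mechanism is bottom-up termination, which lets a hierarchy keep a successful guess while it continues to search.

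## 1 Introduction

Options [2] are a standard model of temporal abstraction in reinforcement learning (RL), and option-critic [3] learns them from the return. Riemer, Liu and Tesauro [1] extended this approach to $N$ levels. In their architecture options are selected from the top down, and an option may terminate only after everything below it has terminated. They argued that depth should improve exploration under sparse rewards. They also observed three level agents outperforming two level agents that were allowed more options.

It is not obvious why depth should matter. In a fully observed problem a flat policy is already optimal. Moreover, a learner driven only by reward makes no updates before its first reward. Any advantage during that period must come from the way the hierarchy executes.

We show that there is such an advantage and determine its size. Up to a factor $A^{o(n)}$, the best worst-case time to the first reward is:

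| Levels | 1 (flat) | 2 (options) | 3 | 4 | $N$ |
|---|---|---|---|---|---|
| Time | $A^n$ | $A^n$ | $A^{n/2}$ | $A^{n/3}$ | $A^{n/(N-1)}$ |

The lower bounds allow arbitrarily many options, so width cannot replace even one level.

The mechanism works like a ratchet. An option holds a random guess for one stretch of the route. If the guess fails, the option is redrawn. If it succeeds, the option calls a child that guesses the next stretch. The child never terminates at a state where its parent would, so the parent's guess survives all of the child's failures.

Two difficulties separate this picture from a theorem. For the lower bound, we must show that the lowest options gain almost nothing from the fact that some of them live longer than others. For the upper bound, an unknown stochastic environment offers no marked stretches, and a bad guess can succeed by luck.

We first review related work and fix the model. We then state the depth law and its two halves, and work out their consequences on combination locks. All proofs are in the appendix.

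## 2 Related Work

The idea that intermediate checkpoints take a root of an exponential search goes back to Minsky [4] and Simon [5], and was analyzed for planning by Korf [6]. Go-Explore [7] uses an archive to return to a checkpoint and search onward. Our upper bound is built on this idea. What we add is that the execution rule of [1] can carry it out in an unknown stochastic environment, and that no hierarchy of the same depth achieves a better exponent.

Undirected exploration is known to take exponential time on combination locks [8, 9]. Optimistic methods, which update a table before any reward arrives, take polynomial time [9, 10]. Fraigniaud and Ilcinkas [11] bound the number of bits needed to explore directed graphs. Our lower bound places no limit on bits, since a single option may hold an entire policy.

Nachum et al. [12] found empirically that most of the benefit of hierarchy comes from exploration. Existing theory studies a given set of options [13], options computed from the transition graph [14], or the compressibility of solutions [15]. Dabney et al. [16] use options that are independent of the environment and rely on actions having consistent effects. Chua et al. [17] prove an exponential advantage for a hierarchy recovered from earlier tasks, and Saxe et al. [18] show computational savings from depth in multitask planning. Liu and Jing [19] give evidence that the gain from extra options in two level option-critic is due to redundancy. To our knowledge, no earlier result separates consecutive depths for exploration or identifies the optimal rate at a given depth.

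## 3 Problem Setting and Notation

**Sparse reward MDPs.** A Markov decision process (MDP) has a state set $\mathcal S$ of size $n\ge3$, actions $[A]=\{1,\dots,A\}$ with $A\ge2$, a transition kernel $P$, a start state $s_0$ and a goal $g\ne s_0$. The reward is zero until the time $\tau$ at which $g$ is first reached. For an integer $D\ge n$, the class $\mathcal M(n,A,D)$ contains the MDPs with two properties:

1. Some policy has $\mathbb E\tau\le D$.
2. Attempts can be abandoned. Either every state other than $g$ has an action leading to $s_0$ with probability at least $1/D$, or from every such state every policy next arrives in $\{s_0,g\}$ within $D$ steps in expectation.

The second property covers reset actions, random resets and attempts of bounded length. A return to $s_0$ is an ordinary transition and does not clear the active options. The agent observes the state and knows $\mathcal S,s_0,A,D$. It does not know $P$ or $g$.

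**Option hierarchies** follow [1]. An $N$ level hierarchy has finite option sets of arbitrary size. It has policies $\pi^j(o^j|s,o^{1:j-1})$ for $j\le N$, where $o^N$ is the primitive action, and termination functions $\beta^j(s,o^{1:j})$ for $j<N$. We call $o^{1:N-1}$ the *stack*.

The stack is first drawn from the top down at $s_0$. On each arrival at a state $s$, the functions $\beta^{N-1},\beta^{N-2},\dots$ are sampled in turn until one option survives or none remain. The terminated levels are redrawn from the top down at $s$, and an action is taken.

**Explorers.** If the critics start at zero and no regularizer is used, every update of hierarchical option-critic vanishes before time $\tau$. Until then the learner executes its initial hierarchy. We allow any initialization, and also restarts with new seeds.

Formally, an *$N$ level explorer* is a random sequence of $N$ level hierarchies and run lengths, possibly infinite, chosen independently of the MDP. Each run begins at $s_0$ with a fresh stack, and $\tau$ counts the steps of all runs. We study
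$$T_N(n,A,D)=\inf_{N\text{ level explorers}}\ \sup_{\mathcal M(n,A,D)}\mathbb E\tau .$$

**Combination locks.** Put $L=n-1$. The lock with combination $c=(c_0,\dots,c_{L-1})\in[A]^L$ has states $0,\dots,L$, start $0$ and goal $L$. At state $i$, action $c_i$ leads to $i+1$ and every other action leads to $0$. Every lock belongs to $\mathcal M(n,A,D)$.

Throughout, $O(\cdot)$ hides only absolute constants.

## 4 Exploration with Arbitrary Levels of Abstraction

### 4.1 The Depth Law

**Theorem 1** (Hierarchical Exploration Theorem). *For $2\le N\le n$,*
$$A^{n/(N-1)}\,(nA)^{-O(\sqrt n)}\ \le\ T_N(n,A,D)\ \le\ A^{n/(N-1)}\,(nAD)^{O(Nn^{2/3})}.$$
*In particular, $T_N=A^{n/(N-1)+o(n)}$ when $N$ is fixed and $D$ is polynomial in $n$.*

The two inequalities are Theorems 2 and 3 below. For comparison, a flat explorer that tries random deterministic policies for $2D$ steps each takes time $O(DA^n)$. Proposition 2 shows that flat explorers cannot improve this exponent.

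### 4.2 Limiting What Each Level Can Contribute

**Theorem 2** (Depth Lower Bound). *Let $J=\lceil\sqrt n\rceil$ and $\Gamma=2n^{J+2}A^{3J}$. For $N\ge2$, every $N$ level explorer on a uniformly random lock satisfies, for every integer $T\ge1$,*
$$\Pr(\tau\le T)\le 4n^{N+1}A\,\Gamma\cdot\frac{T^{N-1}}{A^{L}} .$$
*Consequently $\mathbb E\tau\ge A^{n/(N-1)}/(16n^3A^2\Gamma)$.*

A proof is in Appendix A.

Each level can draw about $T$ candidates in $T$ steps. By retaining selectively, it can therefore raise the frequency of a useful option by a factor of about $T$. The agent also makes up to $T$ attempts, which gives a bound with $T^N$.

The main work is to remove the factor due to the lowest options. Their chance of terminating during an attempt can only increase with progress through the lock. We use a fixed point argument to show that lifetimes of this kind give only a subexponential advantage, however the options are designed.

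### 4.3 Attaining the Bound in Every Environment

**Theorem 3** (Universal Hierarchy Theorem). *For $2\le N\le n$ there is an $N$ level explorer, depending only on $\mathcal S,s_0,A,D$, that satisfies*
$$\mathbb E\tau\le A^{n/(N-1)}(nAD)^{O(Nn^{2/3})}$$
*in every MDP in $\mathcal M(n,A,D)$. A single fixed hierarchy with $N+1$ levels satisfies the same bound without restarts.*

A proof is in Appendix B.

We first show that every MDP in the class has a route made of at most $N-1$ stretches, each depending on the actions at only $\lceil n/(N-1)\rceil$ states. The stretches are joined by short paths, which can be guessed at subexponential cost. Each level then searches for a policy for one stretch.

A single successful crossing is weak evidence, because lucky bad policies may far outnumber good ones. Each candidate must therefore cross about $n^{1/3}$ times. An extra level for counting crossings would spoil the exponent. We give each crossing its own checkpoints instead, so that the state where an option terminates carries the count.

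The option sets are exponentially large, but they never need to be stored. Besides the guessed checkpoints, the stack holds at most $N$ tables of $n$ actions, and each is sampled when its option is selected.

## 5 Combination Locks as a Challenge Problem

**Separating consecutive depths:** On locks the construction is much simpler. It needs no restarts and has polynomial overhead.

**Proposition 1.** *For $2\le N\le n$, one fixed $N$ level hierarchy opens every lock in expected time at most $(N-1)\,L\,A^{\lceil L/(N-1)\rceil}$.*

Fix $N\ge2$ and $A$. A hierarchy with $N+1$ levels opens every lock in expected time $A^{n/N+o(n)}$. By Theorem 2, every $N$ level hierarchy opens a random lock in that time with probability at most $A^{-n/N+o(n)}$. When the deeper hierarchy succeeds, its stack spells out the optimal policy. The same two results show that, for fixed $A$, polynomial time on locks requires and is achieved by $\Theta(n/\log n)$ levels.

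**What the gain depends on:** Depth must be combined with many possible stacks and with terminations that are not fixed in advance.

**Proposition 2.** *Consider a uniformly random lock.*

*(a) A hierarchy with at most $K$ possible stacks has $\Pr(\tau\le T)\le KT/A^L$.*

*(b) Suppose the termination functions are replaced by a fixed schedule saying how many of the lowest levels terminate at each time. Then $\Pr(\tau\le T)\le n^{N-1}T/A^L$.*

Proofs of both propositions are in Appendix C.

Part (b) bears on the comparison between options and manager-worker hierarchies that [1] left open. Managers that issue goals at fixed intervals, based on the current state and the goals above them, leave the exponent unchanged at every fixed depth.

## 6 Conclusion

We have determined the exponent of worst-case exploration for option hierarchies of every fixed depth. Each level beyond the second gives an exponential gain that no number of additional options can supply.

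The result concerns the time to the first reward. The upper bound uses a designed initialization that is independent of the task, and we do not claim that default initializations attain it. By Proposition 2(a), small hierarchies such as those tested in [1] have only a small worst-case gain. The lower bound does not cover recurrent networks, or learners whose parameters move before the first reward.

Two questions remain open. If restarts are forbidden, the optimal exponent for general MDPs and $N\ge3$ lies between $n/(N-1)$ and $n/(N-2)$. We also do not know the exponent when attempts cannot be abandoned.

## Appendix A: Derivation of the Depth Lower Bound

Since $\tau\ge L\ge2$, the case $T=1$ is trivial. Fix a hierarchy and an integer $T\ge2$, and put $\gamma=1-1/T$. Let $x_t$ be the stack used to choose the action at time $t$. A subscript $c$ refers to the lock with combination $c$.

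### A.1 The Contribution of the Upper Levels

For a partial stack $y=o^{1:d}$, define
$$W_c(y)=\sum_{t\ge0}\gamma^t\,{\Pr}_c(t<\tau,\ x_t\text{ begins with }y).$$

**Lemma 1.** *For $0\le d\le N-1$, we have $\sum_{y=o^{1:d}}\max_cW_c(y)\le T(nT)^d$.*

*Proof.* For $d=0$ this follows from $\sum_t\gamma^t=T$. For the inductive step, put $\bar\pi(o|y)=\sum_s\pi^{d+1}(o|s,y)$.

If the stack begins with $(y,o)$ at time $t$, then $o$ was selected at some time $t'\le t$ at which $x_{t'}$ began with $y$. Given everything before such a selection, it returns $o$ with probability at most $\bar\pi(o|y)$. The selected option then contributes at most $\gamma^{t'}T$ to the discounted time. Hence
$$W_c(y,o)\le T\,\bar\pi(o|y)\,W_c(y).$$
Maximize over $c$ and use $\sum_o\bar\pi(o|y)=n$. ∎

### A.2 The Contribution of the Lowest Options

In the next lemma, $1/\varphi$ plays the role of an option's lifetime.

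**Lemma 2.** *Let $1\le k<n$, and let $\nu$ be a nonzero measure on a finite set of options. Give each option $o$ action distributions $\pi_0(\cdot|o),\dots,\pi_{k-1}(\cdot|o)$ and numbers $b_0(o)>0$ and $b_1(o),\dots,b_k(o)\ge0$. For $c\in[A]^k$ put*
$$p_i(o,c)=\prod_{h<i}\pi_h(c_h|o),\qquad \varphi(o,c)=\sum_{i=0}^kb_i(o)p_i(o,c),$$
$$F(c)=\frac{\sum_o\nu(o)\,p_k(o,c)/\varphi(o,c)}{\sum_o\nu(o)/\varphi(o,c)} .$$
*Then $\sum_cF(c)\le\Gamma$.*

*Proof.* We compare $\varphi$ with one of a small number of functions that do not depend on $c$. Put $\Lambda=A^J$ and $\varepsilon=\Lambda^{-J}\le A^{-n}$. For $\theta\in[\varepsilon,1]^{k+1}$, let $\varphi_\theta(o)=\sum_ib_i(o)\theta_i$. Let $\mathbb E_\theta$ denote expectation over $o$ under the distribution proportional to $\nu/\varphi_\theta$.

Fix $c$. The map
$$\theta\mapsto\big(\max\{\varepsilon,\mathbb E_\theta\, p_i\}\big)_{i=0}^k$$
is continuous and sends $[\varepsilon,1]^{k+1}$ into itself. By Brouwer's theorem it has a fixed point $\theta^*$. Since $1=p_0\ge p_1\ge\cdots$, we have $1=\theta_0^*\ge\theta_1^*\ge\cdots$.

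Round each coordinate of $\theta^*$ up to an integer power of $1/\Lambda$, and call the result $\theta=\theta(c)$. This nonincreasing sequence is determined by $J$ thresholds in $\{0,\dots,k\}$. It therefore takes at most $n^J$ values as $c$ varies.

We have $\varphi_{\theta^*}\le\varphi_\theta\le\Lambda\varphi_{\theta^*}$, so the two distributions differ pointwise by a factor of at most $\Lambda$. The fixed point equation then gives
$$\mathbb E_\theta\,p_i\le\Lambda\theta_i,\qquad \theta_i\le\Lambda^2(\varepsilon+\mathbb E_\theta\,p_i).\tag{1}$$

Now write $F(c)=\mathbb E_\theta[p_k\varphi_\theta/\varphi]\big/\mathbb E_\theta[\varphi_\theta/\varphi]$. For the denominator, use Jensen's inequality, then $b_i\theta_i\le\varphi_\theta$, then (1):
$$\frac1{\mathbb E_\theta[\varphi_\theta/\varphi]}\le\mathbb E_\theta\Big[\frac{\varphi}{\varphi_\theta}\Big]\le\sum_{i=0}^k\frac{\mathbb E_\theta\,p_i}{\theta_i}\le n\Lambda .$$
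For the numerator, let $p_{i,k}=\prod_{i\le h<k}\pi_h(c_h|o)$, so that $p_k=p_i\,p_{i,k}$. Since $b_ip_i\le\varphi$,
$$\frac{p_k\varphi_\theta}{\varphi}=\sum_i\theta_i\,p_{i,k}\,\frac{b_ip_i}{\varphi}\le\sum_i\theta_i\,p_{i,k}.$$
Using (1) again,
$$F(c)\le n\Lambda^3\sum_{i=0}^k(\varepsilon+\mathbb E_\theta\,p_i)\;\mathbb E_\theta\,p_{i,k}.\tag{2}$$

Hold $\theta$ fixed and sum the right side of (2) over all $c$. In the $i$th term, the first factor depends only on $c_0,\dots,c_{i-1}$ and sums to $\varepsilon A^i+1\le2$. The second factor depends only on $c_i,\dots,c_{k-1}$ and sums to $1$. The total is at most $2n^2\Lambda^3$. Summing over the possible values of $\theta$ gives $2n^{J+2}A^{3J}=\Gamma$. ∎

### A.3 Proof of the Depth Lower Bound

Write a stack as $x=(y,o)$, where $o$ is the lowest option and $y=o^{1:N-2}$. Abbreviate $\pi^N$ by $\pi$ and $\beta^{N-1}$ by $\beta$. Define
$$p_i(x,c)=\prod_{h<i}\pi(c_h|h,x),\qquad M_c(x)=\sum_t\gamma^t\,{\Pr}_c(t<\tau,\ s_t=0,\ x_t=x).$$

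**The successful attempt.** The goal is reached by $L$ consecutive correct actions from state $0$. Split this event according to the first state $k$ of the attempt at which the lowest option terminates. Take $k=L$ if it does not terminate before the goal.

The probability of reaching $k$ in this way is at most $p_k(x,c)$. After the termination, the hierarchy's behavior depends only on $y$ and on the states $k,k+1,\dots$ that it is shown. Let $q_k(y,\cdot)$ be the resulting distribution of its actions at states $k,\dots,L-1$, with $q_L=1$. This distribution does not depend on $c$. Thus
$$\mathbb E_c\gamma^\tau\le\sum_y\sum_{k=1}^Lq_k(y,c_k,\dots,c_{L-1})\sum_oM_c(y,o)\,p_k((y,o),c).\tag{3}$$

**The lifetime of a lowest option.** For $0\le s\le j<L$, put
$$u_{s,j}(x)=\gamma(1-\beta(0,x))\prod_{h=s+1}^j\gamma(1-\beta(h,x)).$$
This is the discounted probability that the option survives along the path $s,s+1,\dots,j,0$. It is nonincreasing in $j$. Set $u_{0,L}=0$.

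Starting at state $0$, the expected discounted number of visits to $0$ before this invocation of $o$ ends is $1/\varphi(x,c)$, where
$$\varphi=1-\sum_{j<L}(p_j-p_{j+1})u_{0,j}=(1-u_{0,0})+\sum_{i=1}^L(u_{0,i-1}-u_{0,i})\,p_i .\tag{4}$$
The coefficients in (4) are nonnegative and do not depend on $c$. The constant term is positive.

**The state where the option began.** An option selected at $s\ge1$ reaches $0$ and survives there with discounted probability
$$\rho_c(s,x)=\sum_{j=s}^{L-1}\Big(\prod_{h=s}^{j-1}\pi(c_h|h,x)\Big)\big(1-\pi(c_j|j,x)\big)\,u_{s,j}(x).$$
Put $\rho_c(0,x)=1$. Let $e_c(s,y)$ be the expected discounted number of selections of a lowest option at state $s$ under $y$. Summing over invocations gives
$$M_c(x)=\sum_{s<L}e_c(s,y)\,\pi^{N-1}(o|s,y)\,\frac{\rho_c(s,x)}{\varphi(x,c)}.\tag{5}$$

Define $f_{s,j,a}(x)=(1-\pi(a|j,x))\,u_{s,j}(x)$. For $s\ge1$,
$$\max_{s\le j<L}f_{s,j,c_j}(x)\le\rho_c(s,x)\le\sum_{j=s}^{L-1}f_{s,j,c_j}(x).\tag{6}$$
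The upper bound drops the products. For the lower bound, the first wrong action occurs at or before $j$ with probability at least $1-\pi(c_j|j,x)$, and $u_{s,\cdot}$ is nonincreasing.

Let $\mathcal V_y$ be the list of the following measures on lowest options, with zero measures omitted:
$$\pi^{N-1}(\cdot|0,y),\qquad \pi^{N-1}(\cdot|s,y)\,f_{s,j,a}(y,\cdot)\quad(1\le s\le j<L,\ a\in[A]).$$
The list has at most $n^2A$ entries and does not depend on $c$.

By (5) and the upper bound in (6), $M_c(y,\cdot)$ is at most a sum of nonnegative multiples of $\nu/\varphi$, with at most one term for each entry $\nu$ of $\mathcal V_y$. By the lower bound in (6), each term is pointwise at most $M_c(y,\cdot)$. Each therefore has total mass at most $W_c(y)$. It follows that
$$\sum_oM_c(y,o)\,p_k((y,o),c)\le W_c(y)\sum_{\nu\in\mathcal V_y}F_{\nu,k}(c),\tag{7}$$
where $F_{\nu,k}(c)$ is the mean of $p_k$ under the distribution proportional to $\nu/\varphi$.

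**Summing over combinations.** Fix the suffix $c_k,\dots,c_{L-1}$. The terms of (4) with $i\ge k$ then merge into one multiple of $p_k$, whose coefficient is independent of the prefix. By Lemma 2, the sum of $F_{\nu,k}$ over prefixes is at most $\Gamma$. The sum of $q_k$ over suffixes is $1$.

Combining (3), (7) and Lemma 1 with $d=N-2$,
$$\sum_c\mathbb E_c\gamma^\tau\le T(nT)^{N-2}\cdot n\cdot n^2A\cdot\Gamma .$$
Since $\gamma^T\ge1/4$, one hierarchy on a random lock has $\Pr(\tau\le T)\le\kappa T^{N-1}$, where $\kappa=4n^{N+1}A\Gamma/A^L$.

For an explorer, condition on its sequence of runs. Suppose the first $T$ steps are divided into runs of lengths $t_1,t_2,\dots$. A union bound gives $\kappa\sum_it_i^{N-1}\le\kappa T^{N-1}$.

Finally, take $T=\lfloor(2\kappa)^{-1/(N-1)}\rfloor$. Then $\Pr(\tau>T)\ge1/2$, so $\mathbb E\tau\ge\frac12(2\kappa)^{-1/(N-1)}$. The stated bound follows from $(N+1)/(N-1)\le3$. ∎

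## Appendix B: Derivation of the Universal Hierarchy

Auxiliary symbols from Appendix A are reused here with new meanings. Put
$$r=\lceil n^{1/3}\rceil\ge2,\qquad w=3r+1,\qquad m=\lceil n/(N-1)\rceil,$$
$$R=16nAD^2,\qquad Q=R^{2w},\qquad \Delta=Q^r=(nAD)^{O(n^{2/3})}.$$
Only the first visit to $g$ matters, so we may assume that every action at $g$ leads to $s_0$.

A *table* is a map $\sigma:\mathcal S\to[A]$. To *run* $\sigma$ is to play $\sigma(s)$ with probability $\lambda=1-1/(2D)$, and a uniformly random action otherwise. A policy, possibly depending on the history, is *noisy* if it always gives each action probability at least $1/(2DA)$. Every behavior in our construction is noisy.

Call $s\to s'$ an *edge* if $P(s'|s,a)\ge1/(8nD)$ for some $a$. A noisy policy at $s$ traverses any given edge from $s$ with probability at least $1/R$.

Under either form of property 2, a noisy policy arrives at $s_0$ within $2D+1$ steps with probability at least $1/R$, from any state. Since $(2D+1+w)R^{w+1}\le Q$, we obtain:

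> **Return bound.** Suppose $y$ can be reached from $s_0$ by at most $w$ edges. Then, from any state and under any noisy policy, the next arrival at $y$ takes expected time at most $Q$.

In particular, if $g$ is within $w$ edges of $s_0$, the uniform policy finds it in expected time at most $Q$.

### B.1 Dividing an MDP into Stretches

**Lemma 3.** *Suppose $g$ is not within $w$ edges of $s_0$. Then there are $1\le k\le N-1$ and distinct states $y_{j,i}\notin\{s_0,g\}$, for $0\le j<k$ and $1\le i\le w$, with the following properties. We write $y_{k,i}=g$ for all $i$.*

*(a) Each $y_{j,1}\to\dots\to y_{j,w}$ with $j<k$ is a path of edges, and $s_0\to y_{0,1}$ is an edge.*

*(b) For each $1\le j\le k$, at least a fraction $A^{-m}$ of all tables $\sigma$ satisfy the following. For all $i\ge3$ and all $i'$, running $\sigma$ from $y_{j-1,i}$ reaches $y_{j,i'}$ before $\{y_{0,1},y_{0,2}\}$ with probability at least $1/Q$.*

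*Proof.* Maximizing $\mathbb E\lambda^\tau$ is a finite discounted problem, so it has a deterministic stationary optimal policy $\pi^*$. Since $\lambda^\tau\ge1-\tau/(2D)$, property 1 shows that its value is at least $1/2$.

Give a finite sequence of states the weight $\prod_t\lambda P(s_{t+1}|s_t,\pi^*(s_t))$. All finite sequences from $s_0$ together have weight $2D$. From any state, the sequences that end at their first visit to $g$ have total weight at most $1$. From $s_0$ they have weight at least $1/2$.

Consider those that start at $s_0$ and use a step that is not an edge. Cutting at the first such step bounds their weight by $2D\cdot n/(8nD)=1/4$. The paths of edges from $s_0$ to a first visit to $g$ therefore have weight at least $1/4$.

**Adding one state.** Let $s_0\in G\subseteq U$ with $g\notin U$. Cut each of these paths at its first state outside $U$, and at its last earlier state in $G$.

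For $y\in G$ and $x\notin U$, let $H(y,x)$ be the weight of the paths of edges from $y$ to $x$ whose interior lies in $U\setminus G$. The cuts give $1/4\le2D\cdot n\cdot\max H$. So some pair has $H(y,x)\ge1/(8nD)$. We call $y$ the *anchor* of $x$. Note that $y$ has an edge leaving $G$.

The paths counted by $H(y,x)$ describe disjoint events. Suppose $\sigma$ agrees with $\pi^*$ on $U\setminus G$. Only the first step of such a path then needs a random action. Running $\sigma$ from $y$ therefore follows one of these paths with probability at least
$$H(y,x)/(2DA)\ge1/R.\tag{8}$$

**Growing forward.** Start with $U_0=\{s_0\}$. Let $G_j$ be the set of states reachable from $U_j$ by at most $w$ edges. If $g\in G_j$, set $k=j$ and stop.

Otherwise begin with $G=U=G_j$, and repeatedly add to $U$ the state $x$ found above, keeping $G$ fixed. Stop when $m$ states have been added or when $g$ has been added. Call the result $U_{j+1}$.

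By hypothesis $k\ge1$. If $g\notin G_{N-1}$, then $(N-1)m\ge n$ states other than $g$ would have been added, which is impossible. Hence $k\le N-1$.

**Tracing backward.** Put $a_k=g$. For $j=k,\dots,1$, given $a_j\in G_j\setminus G_{j-1}$, take a shortest path of edges from $U_j$ to $a_j$. Let $x_j\in U_j$ be its origin.

- If $x_j\notin G_{j-1}$, let $a_{j-1}$ be the anchor of $x_j$.
- If $x_j\in G_{j-1}$, let $a_{j-1}=x_j$. The path then has at least one edge, and its second state lies outside $U_j$.

In both cases $a_{j-1}\in G_{j-1}$ has an edge leaving $G_{j-1}$. Its distance from $U_{j-1}$ is therefore exactly $w$. In particular it lies outside $G_{j-2}$ when $j\ge2$, so the recursion can continue. Finish with a shortest path from $s_0$ to $a_0$.

For $j<k$, the chosen path to $a_j$ has exactly $w$ edges. Let $y_{j,1},\dots,y_{j,w}$ be its states after the origin. They lie in $G_j\setminus U_j$. These sets are disjoint and avoid $s_0$ and $g$, which proves distinctness and (a).

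For (b), take any $\sigma$ that agrees with $\pi^*$ on $U_j\setminus G_{j-1}$, a set of at most $m$ states. From $y_{j-1,i}$, follow at most $w-3$ edges to $a_{j-1}$. Move to $x_j$ using (8), unless $x_j=a_{j-1}$. Then follow at most $w$ edges to $y_{j,i'}$. This has probability at least $R^{-2w}$ and avoids $y_{0,1}$ and $y_{0,2}$. ∎

### B.2 The Hierarchy Associated with a Route

A *route* is a number $1\le k\le N-1$ together with an array $(y_{j,i})$ of $kw$ distinct states other than $s_0$. It is *correct* if it satisfies Lemma 3. We define a hierarchy for every route, correct or not.

Define signal states by $z_j=y_{0,1}$ for odd $j$ and $z_j=y_{0,2}$ for even $j$. Thus $z_j\ne z_{j+1}$.

**Holders.** For $1\le j<k$, a *holder* at level $j$ is an option labeled by a table $\sigma_j$. It terminates at $z_j$ and nowhere else. We regard the top policy $\pi^1$ as belonging to a holder at level $0$ that never terminates.

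**Legs.** The child of a holder is either another holder or a *leg*. The active leg determines the primitive actions. Any option levels below it contain a blank option that always terminates, so the leg's termination function is sampled at every step. There are three types of leg:

- $\mathrm{Seek}(x)$ acts uniformly at random and terminates at $x$.
- $\mathrm{Carry}(\sigma,x,f)$ runs $\sigma$. It terminates at $x$, and with probability $1/(6\Delta^2)$ at $f$.
- $\mathrm{Try}(\sigma,X)$ runs $\sigma$ and terminates on the set $X$.

**Lanes.** A holder at level $j\ge1$ has $r$ test lanes. Lane $i$ has checkpoints
$$v_{i,h}=y_{h,\,r+i}\quad(0\le h\le j-2),\qquad v_{i,j-1}=y_{j-1,\,2r+1+i},\qquad v_{i,j}=y_{j,\,i}.$$
The holder at level $k-1$ also has a final lane, with checkpoints $v_{*,h}=y_{h,2r+1}$ for $0\le h<k$. The checkpoints of any one holder are distinct from each other and from $s_0,z_1,z_2$.

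**Selection.** A holder at level $j$ chooses its child according to the table below. The tables $\sigma_1,\dots,\sigma_j$ are available to it because they are on the stack. Its choices at unlisted states are never used.

| State | Applies when | Child |
|---|---|---|
| $s_0$ | $j=0$ | $\mathrm{Seek}(z_1)$ |
| $z_j$ | $j\ge1$ | $\mathrm{Seek}(v_{1,0})$ |
| $v_{i,h-1}$ | $1\le h<j$ | $\mathrm{Carry}(\sigma_h,v_{i,h},v_{i,0})$ |
| $v_{i,j-1}$ | $j\ge1$ | $\mathrm{Try}(\sigma_j,\{v_{i,j},z_j\})$ |
| $v_{i,j}$ | $j\ge1$, $i<r$ | $\mathrm{Seek}(v_{i+1,0})$ |
| $v_{r,j}$ | $j\ge1$ | $\mathrm{Seek}(z_{j+1})$ |
| $z_{j+1}$ | $j<k-1$ | a holder with a uniformly random table |
| $z_k$ | $j=k-1$ | $\mathrm{Seek}(v_{*,0})$ |
| $v_{*,h-1}$ | $j=k-1$, $1\le h<k$ | $\mathrm{Carry}(\sigma_h,v_{*,h},v_{*,0})$ |
| $v_{*,k-1}$ | $j=k-1$ | $\mathrm{Try}(\sigma,\{z_k\})$ with $\sigma$ uniformly random |

Legs occur at level at most $k\le N-1$, so this is an $N$ level hierarchy.

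**Execution.** After the first Seek, execution proceeds in stages. In stage $j<k$, each *round* draws a table $\sigma_j$ at $z_j$ and takes the test lanes in order.

A Carry that ends at its fallback state $f$ restarts its lane. A Try that ends at $z_j$ also terminates the level $j$ holder. The parent of that holder survives at $z_j$ and begins a new round.

If all $r$ Try legs reach their checkpoints, $\sigma_j$ is *accepted*, and the next stage starts at $z_{j+1}$. From then on, no child of this holder terminates at $z_j$. By bottom-up termination, the holder stays on the stack.

In stage $k$, each round follows the final lane, tries a fresh table and returns to $z_k$.

### B.3 Proof of the Universal Hierarchy Theorem

Suppose first that the route is correct. For stage $j<k$, let $p_i(\sigma)$ be the probability that running $\sigma$ from $y_{j-1,2r+1+i}$ reaches $y_{j,i}$ before $z_j$. Call $\sigma$ *reliable* for this stage if $p_i(\sigma)\ge1/\Delta$ for some $i\le r$.

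**A reliable table serves every later lane.** Let $\sigma_h$ be reliable for stage $h$, as witnessed by lane $i$. Run it from $y_{h-1,2r+1+i}$. By the return bound, the time to reach $\{y_{h,i},z_h\}$ has mean at most $Q\le\Delta$. This time exceeds $2\Delta^2$ with probability at most $1/(2\Delta)$. So $y_{h,i}$ is reached within $2\Delta^2$ steps with probability at least $1/(2\Delta)$.

Every Carry that uses $\sigma_h$ starts at some $y_{h-1,a}$ with $a\le2r+1$. Its target is some $y_{h,b}$ with $b\ge r+1$. By Lemma 3(a), it can therefore succeed by following at most $w$ edges, making the crossing above, and following at most $w$ more edges. This takes at most $3\Delta^2$ steps and has probability at least $1/(2\Delta Q)\ge1/(2\Delta^2)$.

The fallback coins are independent of the trajectory of $\sigma_h$. With probability at least $1/2$, none fires in $3\Delta^2$ steps. Thus the Carry succeeds with probability at least $1/(4\Delta^2)$.

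Its fallback state is within $w$ edges of $s_0$, so its expected duration is at most $6\Delta^2Q$. Every Seek and Try has expected duration at most $Q$ for the same reason.

A lane has fewer than $N$ Carry legs in sequence. If all accepted tables are reliable, it is therefore started at most $(4\Delta^2)^N$ times in expectation. A round has at most $r$ lanes. Its expected duration is $\Delta^{O(N)}$, whichever table is being tried.

**Accepted tables are reliable.** Condition on reliable tables from the stages before $j<k$. Every lane then reaches its Try almost surely. By the Markov property, a round that draws $\sigma$ accepts it with probability $\prod_{i\le r}p_i(\sigma)$.

By Lemma 3(b), the acceptance probability of a round is
$$Z=\mathbb E_\sigma\prod_{i\le r}p_i(\sigma)\ge A^{-m}Q^{-r}=A^{-m}/\Delta .$$
Rounds are independent and identically distributed. An unreliable table is accepted with probability less than $\Delta^{-r}$. Hence the first accepted table is unreliable with probability at most
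$$\Delta^{-r}/Z\le A^n\Delta^{1-r}\le A^nR^{-3n}\le\frac1{4N}.$$
Here we used $2wr(r-1)\ge3r^3\ge3n$ and $N\le n$.

In stage $k$, Lemma 3(b) shows that each round reaches $g$ with probability at least $A^{-m}/Q$.

**Total time.** Stop when $g$ is reached or an unreliable table is accepted. Each stage uses at most $A^m\Delta$ rounds in expectation. The expected stopping time is therefore at most $T_0/4$, for an integer
$$T_0=A^m\Delta^{O(N)}\ge2Q$$
that depends only on $n,A,D,N$. By Markov's inequality and a union bound over stages, the hierarchy of a correct route reaches $g$ within $T_0$ steps with probability at least $1-\frac14-\frac14=\frac12$.

**The explorer.** List the hierarchies of all routes, together with the uniform policy. The list has at most $\sum_{k=0}^{N-1}n^{kw}\le n^{Nw}$ members. For every MDP in the class, some member succeeds within $T_0$ steps with probability at least $1/2$. This is the uniform policy if $g$ is within $w$ edges of $s_0$, and the hierarchy of a correct route otherwise.

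Let each run use a uniformly random member for $T_0$ steps. Then
$$\mathbb E\tau\le2n^{Nw}T_0=A^{n/(N-1)}(nAD)^{O(Nn^{2/3})}.$$

**Removing restarts with one more level.** Let a new top level option select a uniformly random member of the list and serve as its level $0$ holder. Represent the uniform policy by a Seek with no target. Make all holders, including the new one, also terminate at $s_0$. Make every leg terminate at $s_0$ with probability $1/(4T_0)$.

Legs never terminated at $s_0$ before, and a holder is consulted only after the active leg terminates. Behavior is therefore unchanged until one of the new coins fires. At that moment the whole stack is redrawn at $s_0$.

The resulting runs are independent and identically distributed. By the return bound, their mean length is at most $4T_0Q$. A new coin fires within the first $T_0$ steps of a run with probability at most $1/4$. Each run therefore reaches $g$ with probability at least $n^{-Nw}/4$. Wald's identity gives $\mathbb E\tau\le16\,Q\,T_0\,n^{Nw}$, which has the required form. ∎

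## Appendix C: Additional Proofs for Combination Locks

### C.1 Proof of Proposition 1

Choose $0=L_0<L_1<\dots<L_{N-1}=L$ with gaps of at most $m=\lceil L/(N-1)\rceil$. The options at level $j$ are a blank and the words in $[A]^{L_j-L_{j-1}}$.

Level $j$ selects a uniformly random word at state $L_{j-1}$ and the blank elsewhere. A word at level $j$ terminates exactly at $L_{j-1}$, and a blank terminates everywhere. At a state in $[L_{j-1},L_j)$, the agent plays the corresponding letter of the level $j$ word.

Suppose the levels above $j$ hold correct words, level $j$ has just been drawn at $L_{j-1}$, and the lower levels are blank. This holds initially with $j=1$.

If the word is correct, the agent reaches $L_j$. Either this is the goal, or the same situation holds there for $j+1$.

If the word is wrong, the agent falls to $0$ and replays the correct words. The level $j$ word does not terminate before $L_{j-1}$, so no higher level is consulted on the way. At $L_{j-1}$ it terminates, its parent (if any) survives, and a new word is drawn.

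Each draw costs at most $L$ steps and is correct with probability at least $A^{-m}$. Summing over the $N-1$ option levels proves the bound. ∎

### C.2 Proof of Proposition 2

Let $q_t(x,c)$ be the probability that the agent, at state $0$ at time $t$ with stack $x$, plays $c$ when it is shown the states $0,1,\dots,L-1$. Then $\sum_cq_t(x,c)=1$. A success by time $T$ must begin at state $0$ at some time $t<T$. Averaging over $c$ gives
$$\Pr(\tau\le T)\le A^{-L}\sum_{t<T}\sum_x\max_c{\Pr}_c(t<\tau,\ x_t=x).$$

For (a), the inner sum is at most $K$.

For (b), the schedule determines the times $t_1\le\dots\le t_{N-1}\le t$ at which the levels of $x_t$ were selected. Conditioning on these selections in order gives
$${\Pr}_c(t<\tau,\ x_t=o^{1:N-1})\le\prod_{j<N}\sum_s\pi^j(o^j|s,o^{1:j-1}).$$
The right side does not depend on $c$, and its sum over all stacks is $n^{N-1}$. ∎
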